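# A Short Averaging Proof of a Corrected Vertex Test for Affine Quadratic Stability of LPV Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the vertex test of Cox, Weiland, and Tóth for exponential stability of linear systems that depend affinely on a parameter whose value and rate lie in boxes. We give a short proof of the test in discrete time (DT) and continuous time (CT) by averaging the Lyapunov inequality over a random vertex. The original statement is false as printed, so we prove it with a necessary correction. Either the Lyapunov matrix is positive definite at the vertices, or the Lyapunov inequalities are strict and an eigenvalue condition holds at one point, which in DT we take to be a vertex. The decay estimates then hold along all admissible trajectories. Since vertex positivity is part of the original conclusion, every valid instance of the original theorem is covered. Two examples show why the corrections are needed.

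## I. Introduction

Stability of a *linear parameter-varying* (LPV) system with bounded parameter rates is commonly certified by a parameter-dependent Lyapunov function. This requires a *linear matrix inequality* (LMI) at every value of the parameter and its rate. Finite tests can be obtained by, among other methods, 1) convexity in each parameter separately, called partial convexity [1]–[3]; 2) slack variables [4]; and 3) Bernstein expansions on a grid [5].

Partial convexity was used for *continuous-time* (CT) systems by Gahinet, Apkarian, and Chilali [2]. In *discrete time* (DT), the Lyapunov inequality is cubic in the parameter, and Mahmoud [3] handles it with additional variables. Cox, Weiland, and Tóth [1, Thms. 3 and 4] give a test with a guaranteed decay rate and no additional variables. Their DT proof, the only one we know of, establishes a maximum principle for cubic matrix polynomials, expands the inequality into monomials, differentiates twice, and regroups the terms.

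That theorem needs a correction. Its hypotheses admit the zero Lyapunov matrix, and in DT they admit an unstable scalar system even if the Lyapunov inequalities are made strict. Its proof also uses positivity of the Lyapunov matrix outside the parameter box, where positivity can fail.

The contribution of this paper is a short, self-contained proof of the corrected theorem, with the same LMIs and no loss in the state estimates. The key observation is that the auxiliary LMI of [1] is a *first* derivative, and so expresses monotonicity. One averaging identity then replaces the maximum principle, the cubic expansion, and the second derivatives. In DT, the identity needs positivity only at the next parameter value, which lies in the box along every admissible trajectory. Positivity can either be imposed at the vertices or, for strict LMIs, be deduced from one eigenvalue test.

The tools are classical. The random vertex is that of the Edmundson–Madansky bound [6], and Lemma 1 is a matrix form of Chebyshev's inequality for similarly ordered quantities [7, Sec. 2.17]. The idea of propagating positivity by continuity comes from [1], [2], and the final decay estimate is standard. We have not found the monotonicity and averaging argument applied to this test elsewhere.

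Sections II and III fix the setting and the stability notion. Section IV contains the proofs, Section V the counterexamples, and Section VI the conclusion.

## II. Linear Parameter-Varying Systems

### A. State-space representation

We study

$$
\xi x(t)=\mathcal A(p(t))x(t),\qquad \mathcal A(p)=A_0+\sum_{i=1}^{n_{\rm p}}p_iA_i, \tag{1}
$$

with $A_i\in\mathbb R^{n_{\rm x}\times n_{\rm x}}$. In DT, $\xi x(t)=x(t+1)$ and $\delta p(t)=p(t+1)-p(t)$. In CT, $\xi x=\dot x$ and $\delta p=\dot p$, where $p$ is locally absolutely continuous and statements about derivatives hold almost everywhere. The standing assumption is as in [1]:

**A1.** For $t\ge0$, we have $(p(t),\delta p(t))\in\mathbb P\times\mathbb V$, where $\mathbb P,\mathbb V\subset\mathbb R^{n_{\rm p}}$ are products of compact intervals, with vertex sets $\mathcal P$ and $\mathcal V$.

This forces $0\in\mathbb V$. Otherwise, some coordinate of $p$ would drift in one direction at a rate bounded away from zero, and $p$ would leave $\mathbb P$.

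A pair $(p,r)\in\mathbb P\times\mathbb V$ is called *admissible* in DT if $p+r\in\mathbb P$. In CT, every such pair is admissible. Under A1, only admissible pairs occur.

### B. Notation

The real symmetric $n_{\rm x}\times n_{\rm x}$ matrices form the space $\mathbb S$, with semidefinite order $\succeq$ and strict order $\succ$. Monotonicity of an $\mathbb S$-valued function refers to $\succeq$. The center of $\mathbb P$ is $p_{\rm c}$. The index $i$ ranges over $1,\dots,n_{\rm p}$. Every expectation $\mathbb E$ below is a finite convex combination.

## III. Affine Quadratic Stability

For $K_0,\dots,K_{n_{\rm p}}\in\mathbb S$, put

$$
\mathcal K(p)=K_0+\sum_i p_iK_i,\qquad V(x,p)=x^\top\mathcal K(p)x. \tag{2}
$$

We use the formula for $\mathcal K$ on all of $\mathbb R^{n_{\rm p}}$. The domain of $V$ is $\mathbb R^{n_{\rm x}}\times\mathbb P$, as in [1, Def. 1]. At admissible pairs, its increment is

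$$
\Delta V(x,p,r)=
\begin{cases}
V(\mathcal A(p)x,p+r)-V(x,p)&\text{in DT},\\
\nabla_xV(x,p)\cdot\mathcal A(p)x+\nabla_pV(x,p)\cdot r&\text{in CT}.
\end{cases}
$$

**Definition 1 (Affine quadratic stability).** The function $V$ in (2) is a *Lyapunov function* if $\mathcal K\succ0$ on $\mathbb P$ and $\Delta V(x,p,r)<0$ for all $x\ne0$ and all admissible $(p,r)$. System (1) is *affinely quadratically stable* (AQS) if it has such a function.

For fixed $0<\epsilon<1$ and $\alpha>0$, define

$$
\begin{aligned}
\mathcal L_{\rm d}(p,r)&=\mathcal A(p)^\top\mathcal K(p+r)\mathcal A(p)-(1-\epsilon)\mathcal K(p),\\
\mathcal L_{\rm c}(p,r)&=\mathcal A(p)^\top\mathcal K(p)+\mathcal K(p)\mathcal A(p)+2\alpha\mathcal K(p)+\mathcal K(r)-K_0.
\end{aligned}
$$

These are the matrices tested in [1], because $\mathcal K(p+r)=\mathcal K(p)+\mathcal K(r)-K_0$. Both are affine in $r$. At admissible pairs, in DT and CT respectively,

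$$
x^\top\mathcal L_{\rm d}x=\Delta V+\epsilon V,\qquad x^\top\mathcal L_{\rm c}x=\Delta V+2\alpha V. \tag{3}
$$

Finally, let

$$
a=\min_{u\in\mathcal P}\lambda_{\min}(\mathcal K(u)),\qquad b=\max_{u\in\mathcal P}\lambda_{\max}(\mathcal K(u)).
$$

Since $\mathcal K$ is affine,

$$
aI\preceq\mathcal K(p)\preceq bI\qquad\forall p\in\mathbb P. \tag{4}
$$

## IV. Vertex Conditions for AQS with a Decay Rate

### A. Relaxation by averaging

Fix $p\in\mathbb P$. Each $p_i$ is the mean of a random variable $U_i$ supported on the endpoints of the $i$-th interval of $\mathbb P$. Taking these variables independent gives a random vertex $U\in\mathcal P$ with $\mathbb EU=p$. In particular,

$$
\mathbb E\mathcal A(U)=\mathcal A(p),\qquad \mathbb E\mathcal K(U)=\mathcal K(p). \tag{5}
$$

**Lemma 1 (Averaging a monotone function).** If $H:\mathbb P\to\mathbb S$ is nondecreasing in its $i$-th argument, then $\mathbb E[(U_i-p_i)H(U)]\succeq0$.

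*Proof.* Let $U'$ be $U$ with its $i$-th coordinate replaced by $p_i$. For either sign of $U_i-p_i$, monotonicity gives

$$
(U_i-p_i)H(U)\succeq(U_i-p_i)H(U').
$$

The right-hand side has mean zero, because $U'$ is independent of $U_i$. ∎

### B. The discrete-time case

**Theorem 1 (AQS in DT).** Consider (1) in DT under A1. Let $0<\epsilon<1$ and $K_0,\dots,K_{n_{\rm p}}\in\mathbb S$ satisfy

$$
\mathcal L_{\rm d}(u,v)\preceq0\qquad\forall(u,v)\in\mathcal P\times\mathcal V, \tag{6}
$$

$$
\mathcal A(u)^\top K_iA_i+A_i^\top K_i\mathcal A(u)\succeq0\qquad\forall i,\ \forall u\in\mathcal P. \tag{7}
$$

Assume also one of the following:

- **(P)** $\mathcal K(u)\succ0$ for all $u\in\mathcal P$.
- **(Sd)** The inequalities (6) are strict and, for some vertex $u_0\in\mathcal P$, all eigenvalues of $\mathcal A(u_0)$ have modulus less than $\sqrt{1-\epsilon}$.

Then (1) is AQS, $V$ is a Lyapunov function with $\Delta V\le-\epsilon V$ at all admissible pairs, and every trajectory under A1 satisfies

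$$
\|x(t)\|_2^2\le\frac ba(1-\epsilon)^t\|x(0)\|_2^2,\qquad t\ge0.
$$

*Proof.* We establish i) the passage from the vertices to the box, ii) positivity of $\mathcal K$, and iii) decay.

*Part i.* Put $H_i(s)=\mathcal A(s)^\top K_i\mathcal A(s)$. The derivative $\partial H_i/\partial s_i$ is affine in $s$, and at a vertex it is the matrix in (7). It is therefore positive semidefinite on $\mathbb P$, so $H_i$ is nondecreasing in $s_i$.

Fix $(p,r)\in\mathbb P\times\mathbb V$, take the random vertex $U$ with mean $p$, and let $D=\mathcal A(U)-\mathcal A(p)$. Substituting $\mathcal K(U+r)=\mathcal K(p+r)+\sum_i(U_i-p_i)K_i$ and using (5) gives

$$
\mathbb E\mathcal L_{\rm d}(U,r)=\mathcal L_{\rm d}(p,r)+\mathbb E\big[D^\top\mathcal K(p+r)D\big]+\sum_i\mathbb E\big[(U_i-p_i)H_i(U)\big]. \tag{8}
$$

The last sum is positive semidefinite by Lemma 1. The left-hand side is a convex combination of the matrices in (6), because $\mathcal L_{\rm d}$ is affine in $r$. Hence

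$$
\mathcal K(p+r)\succeq0\quad\Longrightarrow\quad\mathcal L_{\rm d}(p,r)\preceq0, \tag{9}
$$

and the conclusion of (9) is strict if (6) is strict.

*Part ii.* Under (P), positivity on $\mathbb P$ follows from (4). Under (Sd), consider the closed set

$$
\Omega=\{p\in\mathbb P:\mathcal K(p)\succeq0\}.
$$

Since $0\in\mathbb V$, (6) gives $\mathcal L_{\rm d}(u_0,0)\prec0$. Along any solution of $x(t+1)=\mathcal A(u_0)x(t)$, the quantity $(1-\epsilon)^{-t}V(x(t),u_0)$ is thus nonincreasing. It tends to zero by the eigenvalue condition, so its initial value is nonnegative. This shows that $u_0\in\Omega$.

For any $p\in\Omega$, the strict form of (9) with $r=0$ gives

$$
(1-\epsilon)\mathcal K(p)\succ\mathcal A(p)^\top\mathcal K(p)\mathcal A(p)\succeq0.
$$

Thus $\mathcal K\succ0$ on $\Omega$, which makes $\Omega$ open in $\mathbb P$. As $\mathbb P$ is connected, $\Omega=\mathbb P$.

*Part iii.* At an admissible pair, $\mathcal K(p+r)\succ0$ by Part ii. Then (9) and (3) give $\Delta V\le-\epsilon V$, so $V$ is a Lyapunov function. Iterating and using (4),

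$$
a\|x(t)\|_2^2\le V(x(t),p(t))\le(1-\epsilon)^tV(x(0),p(0))\le b(1-\epsilon)^t\|x(0)\|_2^2,
$$

where $a>0$ by Part ii. ∎

*Remark 1 (Relation to the original statement).* In [1, Thm. 3], the hypotheses are (6), (7), and the eigenvalue condition at $p_{\rm c}$. Example 1 shows that these do not suffice. The conclusion there includes positive definiteness of $V$, and hence (P). Theorem 1 therefore covers all data for which that conclusion is true.

When (6) is strict, (Sd) is necessary as well. Indeed, if $\mathcal A(u)z=\lambda z$ with $z\ne0$ and $u\in\mathcal P$, then

$$
0>z^*\mathcal L_{\rm d}(u,0)z=(|\lambda|^2-1+\epsilon)\,z^*\mathcal K(u)z,
$$

so (P) implies the eigenvalue condition at every vertex.

*Remark 2 (Relation to the original proof).* The partial-convexity argument moves $p$ to the vertices with $r$ fixed, and uses $\mathcal K(p+r)\succeq0$ along the way. This can take $p+r$ outside $\mathbb P$. Identity (8) needs the sign of $\mathcal K$ at a single point. That is why it serves both in Part ii, before positivity is known on the whole box, and in Part iii.

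### C. The continuous-time case

**Theorem 2 (AQS in CT).** Consider (1) in CT under A1. Let $\alpha>0$ and $K_0,\dots,K_{n_{\rm p}}\in\mathbb S$ satisfy

$$
\mathcal L_{\rm c}(u,v)\preceq0\qquad\forall(u,v)\in\mathcal P\times\mathcal V, \tag{10}
$$

$$
A_i^\top K_i+K_iA_i\succeq0\qquad\forall i. \tag{11}
$$

Assume also either (P) or the following:

- **(Sc)** The inequalities (10) are strict and, for some $p_0\in\mathbb P$ (for instance $p_{\rm c}$), all eigenvalues of $\mathcal A(p_0)$ have real part less than $-\alpha$.

Then (1) is AQS, $V$ is a Lyapunov function with $\Delta V\le-2\alpha V$ for all $(p,r)\in\mathbb P\times\mathbb V$, and every trajectory under A1 satisfies

$$
\|x(t)\|_2^2\le\frac ba e^{-2\alpha t}\|x(0)\|_2^2,\qquad t\ge0.
$$

*Proof.* *Part i.* By (11), $H_i(s)=\mathcal A(s)^\top K_i+K_i\mathcal A(s)$ is nondecreasing in $s_i$. Substituting $\mathcal K(U)=\mathcal K(p)+\sum_i(U_i-p_i)K_i$ and using (5) gives

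$$
\mathbb E\mathcal L_{\rm c}(U,r)=\mathcal L_{\rm c}(p,r)+\sum_i\mathbb E\big[(U_i-p_i)H_i(U)\big].
$$

By Lemma 1 and (10), $\mathcal L_{\rm c}\preceq0$ on $\mathbb P\times\mathbb V$, strictly if (10) is strict.

*Part ii.* Only (Sc) needs an argument. Along $\dot x=\mathcal A(p_0)x$, the quantity $e^{2\alpha t}V(x(t),p_0)$ is nonincreasing and tends to zero, so $\mathcal K(p_0)\succeq0$. If $\mathcal K(p)x=0$ for some $p\in\mathbb P$, then $x^\top\mathcal L_{\rm c}(p,0)x=0$, which forces $x=0$. Thus $\mathcal K\succ0$ on the nonempty closed set $\Omega=\{p\in\mathbb P:\mathcal K(p)\succeq0\}$, and $\Omega=\mathbb P$ as before.

*Part iii.* By (3), $\Delta V\le-2\alpha V$. Hence $e^{2\alpha t}V(x(t),p(t))$ is nonincreasing under A1, and (4) gives the estimate. ∎

*Remark 3 (The unified statement).* The LMIs of [1, Thm. 4] are (10)–(11) in CT, and (6)–(7) with $\alpha^2=1-\epsilon$ in DT. Theorems 1 and 2 together therefore give its corrected form, and (P) is again necessary. Our CT estimate implies the one with $e^{-\alpha t}$ stated there. The DT decrement printed there as $-\alpha^2V$ should read $-(1-\alpha^2)V$, in agreement with [1, Thm. 3].

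## V. Examples

**Example 1 (The original hypotheses are insufficient).** Take $n_{\rm x}=n_{\rm p}=1$, $\mathbb P=[-1,1]$, and any compact interval $\mathbb V\ni0$. In DT, let

$$
\mathcal A(p)=2p,\qquad K_0=-1,\qquad K_1=0.
$$

Then $\mathcal A(p_{\rm c})=0$, (7) holds with equality, and $\mathcal L_{\rm d}(\pm1,v)=-3-\epsilon<0$. All hypotheses of [1, Thm. 3] hold, even with (6) strict. Yet $p\equiv1$ gives $x(t)=2^tx(0)$. The vertex in (Sd) therefore cannot be replaced by the center.

Strictness cannot be dropped from (Sd) or (Sc) either, because $\mathcal K\equiv0$ satisfies all the non-strict LMIs. Take $\mathcal A(p)=\frac34(1+p)$ with $\epsilon=\frac14$ in DT, or $\mathcal A(p)=2p-1$ with $\alpha=\frac12$ in CT. Both systems pass the eigenvalue test at the center and at the vertex $-1$, and both are unstable for $p\equiv1$.

**Example 2 (Steps that leave the box).** In DT, take $n_{\rm x}=3$, $\mathbb P=[-1,0]$, $\mathbb V=[0,15]$, and $\epsilon=0.1$. With $e_1,e_2,e_3$ the standard basis, let

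$$
\mathcal A(p)=(pe_2+e_3)e_1^\top,\qquad \mathcal K(p)=\operatorname{diag}(20+16p,\ 1-p,\ 2+p).
$$

Condition (P) holds, and the matrix in (7) is $-2u\,e_1e_1^\top\succeq0$. Moreover,

$$
\mathcal L_{\rm d}(p,r)=g(p,r)e_1e_1^\top-0.9\,\mathcal K(p),\qquad g(p,r)=p^2(1-p-r)+2+p+r.
$$

For $v\in\mathcal V$, we have $g(-1,v)=3<3.6$ and $g(0,v)\le17<18$. So (6) holds strictly and Theorem 1 applies. However,

$$
g(-\tfrac12,15)=\tfrac{105}{8}>12=V(e_1,-\tfrac12).
$$

If $V$ were extended beyond $\mathbb P$ by its formula, it would increase on this inadmissible step. Thus the inequality $\mathcal L_{\rm d}\preceq0$ on all of $\mathbb P\times\mathbb V$, asserted in the proof in [1], can fail even under (P). The restriction to admissible pairs cannot be removed, and it excludes no trajectory allowed by A1.

## VI. Conclusion

The auxiliary LMIs in the vertex test of [1] are monotonicity conditions. With this reading, one average over the vertices proves the test in both DT and CT. The state decays at the prescribed rate along all admissible trajectories, provided that the Lyapunov matrix is positive definite at the vertices. This proviso is necessary. For strict Lyapunov inequalities, it follows from an eigenvalue test at one vertex in DT, or at any one point of the box in CT.
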